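# The model of closed-loop control by thermostats: a sharp lag threshold between stabilization and arbitrary dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Dudziuk's model of control by thermostats for the equation $y_t-D\Delta y=y-y^3$ in a bounded Lipschitz domain of dimension at most three. Each thermostat measures the state where it acts, has a bounded, Lipschitz, nonincreasing switching function, and responds with a first-order lag. The reference state does not depend on time.

If no lag exceeds $1$, every solution approaches the set of equilibria. Our main result shows that this bound is sharp in a strong sense. Fix any domain, any $D>0$ and any common lag $\beta>1$. Then suitably chosen devices reproduce, on an open set of initial conditions, the time-one map of any inward pointing $C^1$ vector field on a ball of any dimension, up to a circle factor and an arbitrarily small Lipschitz error. The devices occupy disjoint finite unions of balls, and their number and gains are part of the construction. In particular, a control which with lag $1$ leads every solution to the reference state can, with lag $\beta$, produce exponentially sensitive dependence on the initial condition.

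*MSC:* 35B40, 35K58, 35Q93, 37D45, 93C20

## 1. Introduction

We consider the following closed-loop system, which is the model of Dudziuk [4] with the reactive term and the diagonal weights used in his simulations:

$$
\begin{cases}
y_t-D\Delta y=y-y^3+\sum_{j=1}^J g_j(x)\kappa_j(t)&\text{in }\Omega\times(0,\infty),\\
\partial y/\partial n=0&\text{on }\partial\Omega\times(0,\infty),
\end{cases}\tag{1.1}
$$

together with

$$
\beta_j\kappa_j'+\kappa_j=w_j\Big(\int_\Omega h_j\,(y-y^*)\,dx\Big),\qquad j=1,\dots,J.\tag{1.2}
$$

Here $g_j$ is a *control device*, $h_j$ a *measurement device*, $w_j$ a *switching function* and $y^*$ the *reference state*. We call $\beta_j>0$ the *lag* of the $j$-th thermostat. As in the simulations of [4], $h_j$ is a positive multiple of $g_j$ and $w_j$ is nonincreasing. Thus every thermostat opposes the deviation that it sees in its own region.

The paper [4] proves, for Lipschitz reactive terms, that solutions depend in a Lipschitz way on the initial condition on each interval $[0,T]$. Its experiments suggest considerably more. All the computed solutions settle down, and in one experiment two different initial conditions lead to practically the same state. This prompts informal hypotheses on stabilization, on insensitivity to the initial condition and, for some configurations, on a one-point attractor [4, Sections 4.3.2, 4.3.4 and 5]. The lags used in the experiments are not reported. We ask how far such properties follow from the structure of the model.

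Oscillations of thermostats are known to arise from hysteresis [7] and from a distance between the sensor and the heater [6]. Neither is present here. On the other hand, Lyapunov functions are known for activator-inhibitor systems with fast inhibition; see [12] for neural networks and [1] for FitzHugh–Nagumo equations. Seung, Richardson, Lagarias and Hopfield [12] also point out that limit cycles can appear when their conditions fail.

The realization of prescribed dynamics in parabolic equations was developed by Fiedler, Poláčik, Dancer, Vakulenko and others [2, 5, 11, 14]. Closest to our setting is [5], where the equation contains a nonlocal term. These works exploit a freely chosen nonsymmetric coupling or nonlinearity. Tao [13] embeds flows in conservative potential wells, with a freely chosen potential. In (1.1)–(1.2) the process is fixed, and the thermostats respond to the gradient of a *convex* function of $y$.

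The objective of this paper is to show that the lag alone lifts the resulting restrictions on the dynamics, as soon as it exceeds $1$. For a common lag $\beta$ and under the assumptions of Section 2, we obtain the following alternative.

* If $\beta\le1$, all solutions approach equilibria, whatever the devices and the gains (Theorem 3.1, which also permits unequal lags).
* If $\beta>1$, the devices can be chosen so that the system approximates any prescribed inward pointing flow on a ball, up to a circle factor (Theorem 4.1). This needs only the saturating switching function of [4], the reference state $0$, and thermostats which differ in nothing but their disjoint regions.

The first statement adapts the Lyapunov function of [12]. The second is the main result. It implies that the constant in the stability estimate [4, Theorem 3.3] can grow exponentially with $T$, even when the reference state is the only equilibrium.

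Section 2 fixes the assumptions. Sections 3 and 4 treat the two sides of the threshold, and Section 5 discusses the limits of the construction.

## 2. Setting the problem — assumptions and notation

Throughout the paper we assume:

(I) $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded connected Lipschitz domain and $D>0$;

(II) $g_j\in L^2(\Omega)$ and $h_j=c_jg_j$ with constants $c_j>0$;

(III) each $w_j$ is bounded, Lipschitz and nonincreasing;

(IV) $y^*\in L^2(\Omega)$ does not depend on time.

Write $\operatorname{sat}(s)=\max(\min(s,1),-1)$.

**Definition 2.1.** A control is *standard* if $y^*=0$ and

$$
w_j=-\operatorname{sat},\qquad g_j=C_g\mathbf 1_{\Omega_j},\qquad h_j=C_h\mathbf 1_{\Omega_j},
$$

where $C_g,C_h>0$ and the sets $\Omega_j\subset\Omega$ are pairwise disjoint finite unions of balls of one common radius.

The constants in the switching function of [4] can be absorbed into $C_g$ and $C_h$. The controls of Experiment 1 there are then standard, with each $\Omega_j$ a single disc.

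We use the normalized product $(u,v)=|\Omega|^{-1}\int_\Omega uv$ and its norm $\|\cdot\|$. Let $A=-D\Delta$ with Neumann conditions. Its eigenvalues are $0=\mu_0<\mu_1\le\dots$, and its orthonormal eigenfunctions $e_0=1,e_1,\dots$ are bounded [3, Chapter 2].

Let $V=H^1(\Omega)$ with norm $\|(1+A)^{1/2}\cdot\|$, and let $V_-$ be the completion of $L^2(\Omega)$ in the norm $\|(1+A)^{-1/4}\cdot\|$. The embeddings $V\subset L^2\subset V_-$ are compact, and $\|e^{-tA}\|_{V_-\to V}\le C_Tt^{-3/4}$ for $0<t\le T$.

For a map $R$, we denote by $\|R\|_{\rm Lip}$ the sum of its supremum norm and its Lipschitz constant. The open unit ball of $\mathbb R^n$ is $B^n$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The phase space is $\mathcal X=V\times\mathbb R^J$.

Since $y\mapsto y^3$ is a continuous polynomial map $V\to L^2$, the theory in [8, Sections 3.3–3.5] applies. Solutions exist locally, are unique and depend continuously on the data. They are $C^1$ with values in $\mathcal X$ for $t>0$, and bounded orbits are global and precompact. We also use the singular Grönwall lemma [8, Lemma 7.1.1]: if $v\ge0$ is bounded and $v(t)\le a+C\int_0^t(t-s)^{-3/4}v(s)\,ds$ on $[0,T]$, then $v\le C'a$, with $C'$ depending only on $C$ and $T$.

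All orbits are bounded. Indeed, $\kappa$ is bounded by (III). The energy

$$
\mathcal E(y)=\tfrac12\|A^{1/2}y\|^2+\tfrac14\|y^2\|^2-\tfrac12\|y\|^2
$$

satisfies $\frac12\|\nabla\mathcal E\|^2\ge(\nabla\mathcal E,y)-\frac12\|y\|^2\ge2\mathcal E-\frac18$. Hence $\mathcal E'\le-\frac12\|\nabla\mathcal E\|^2+C\le-2\mathcal E+C'$ along solutions. We denote the resulting semiflow on $\mathcal X$ by $S(t)$.

## 3. Properties of the system with lags at most one

**Theorem 3.1.** *Assume (I)–(IV) and $\beta_j\le1$ for all $j$. Then the distance in $\mathcal X$ from any solution to the set of equilibria tends to zero as $t\to\infty$.*

The use of a Legendre transform below follows [12]. We truncate the transform in order to allow arbitrary initial signals. Some care is also needed because the dissipation is degenerate.

*Proof.* Put $m_j=(g_j,y)$ and $u_j=-\kappa_j$. By (II)–(IV), equation (1.2) reads

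$$
\beta_ju_j'+u_j=W_j'(m_j)
$$

with a convex function $W_j\in C^1(\mathbb R)$. For $t>0$ we may differentiate (1.1) in time as an equation in $V^*$. Testing (1.1) and its derivative with $y_t$ and adding the results gives

$$
\frac d{dt}\Big(\mathcal E+\tfrac12\|y_t\|^2\Big)=-\mathcal D-\sum_j(u_j+u_j')m_j',\qquad \mathcal D=\|A^{1/2}y_t\|^2+3\|yy_t\|^2.\tag{3.1}
$$

Choose $R\ge\sup_{j,t}|m_j(t)|$ and define

$$
\Theta_j(m,u)=W_j(m)-mu+\max_{|s|\le R}\big(su-W_j(s)\big).
$$

For $|m|\le R$, this function is nonnegative, is convex and Lipschitz in $u$, and vanishes at $u=W_j'(m)$. The velocity $u_j'$ points from $u_j$ towards this minimum point. So the variation of the second argument contributes a nonpositive term, and for almost every $t$

$$
\frac d{dt}\Theta_j(m_j,u_j)\le\big(W_j'(m_j)-u_j\big)m_j'=\beta_ju_j'm_j'.
$$

Moreover, $\frac d{dt}W_j(m_j)=(u_j+\beta_ju_j')m_j'$. Since $\beta_j\le1$, the function

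$$
\mathcal V=\mathcal E+\tfrac12\|y_t\|^2+\sum_j\Big(W_j(m_j)+\frac{1-\beta_j}{\beta_j}\,\Theta_j(m_j,u_j)\Big)
$$

is bounded below along the solution, and (3.1) gives $\mathcal V'\le-\mathcal D$. Therefore $\int_1^\infty\mathcal D\,dt<\infty$.

Through each point of the $\omega$-limit set passes a bounded solution $(\bar y,\bar\kappa)$, defined on $\mathbb R$, which is a locally uniform limit of time translates of $(y,\kappa)$. The integrability of $\mathcal D$ shows that $\nabla\bar y$ and $\bar y^2$ do not depend on time. Hence $\bar y(t)=\bar y(0)+c(t)$, where $c$ is a continuous scalar function with $c(0)=0$ and $c(t)(2\bar y(0)+c(t))=0$. Such a function takes at most two values, so $c\equiv0$. Each $\bar\kappa_j$ is now a bounded solution on $\mathbb R$ of $\beta_j\bar\kappa_j'+\bar\kappa_j=\text{const}$, and so is constant. Thus the $\omega$-limit set consists of equilibria, and precompactness finishes the proof. $\square$

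## 4. Prescribed dynamics with a lag greater than one

**Theorem 4.1.** *Assume (I), and let $\beta>1$ and $\delta>0$. Let $F$ be a $C^1$ vector field on $\overline{B^n}$ with $F(X)\cdot X<0$ for $|X|=1$, and let $\Psi$ be its time-one map. Then there is a standard control with the following properties.*

*(a) Zero is the only equilibrium. Consequently, if all lags are at most $1$, every solution tends to zero.*

*(b) If all lags equal $\beta$, there are a time $T>0$, an open set $\mathcal O\subset\mathcal X$ with $0\notin\overline{\mathcal O}$, and smooth bi-Lipschitz coordinates*

$$
(X,\phi,Y):\mathcal O\to B^n\times\mathbb T\times\mathcal B,
$$

*onto this product, where $\mathcal B$ is the open unit ball of a Banach space, such that $S(T)\mathcal O\subset\mathcal O$ and*

$$
S(T)(X,\phi,Y)=(\Psi(X),\phi,0)+R(X,\phi,Y),\qquad\|R\|_{\rm Lip}\le\delta.\tag{4.1}
$$

*The coordinate $X$ is Lipschitz also with respect to the norm of $L^2(\Omega)\times\mathbb R^J$.*

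The idea is as follows. At high gain, finitely many modes of $y$ become fast oscillators. For $\beta>1$ the spatially constant mode is self-excited, regardless of $D$. A resonant potential passes its energy to the other modes and prescribes the motion of their relative phases. We construct this potential first and then build it from thermostats.

### 4.1. Structural choices

By $C^1$ approximation we may assume that $F$ is a polynomial. Choose $N>n$ with $\mu_{N+1}\ge2$. Append $N-n$ coordinates governed by a linear contraction whose time-one map has norm much smaller than $\delta$. At the end, these coordinates will be counted as a part of $Y$. From now on, therefore, $F=(F_0,\dots,F_{N-1})$ is a polynomial field of degree at most $m$, where $m\ge1$. It points strictly into $\mathcal Q=B^n\times B^{N-n}$, and $\Psi$ is its time-one map.

Let $E=\operatorname{span}(e_0,\dots,e_N)$ and let $\Pi^\perp$ be the orthogonal projection onto $E^\perp$. We write

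$$
y=q+z,\qquad q=\sum_{i=0}^Nq_ie_i,\qquad z=\Pi^\perp y.
$$

The cone $E_+=\{\chi\in E:\operatorname{ess\,inf}\chi>0\}$ is open in $E$. Fix $c>0$ such that $1\pm ce_i\in E_+$ for $1\le i\le N$.

Put $\omega_i=5^{N-i}$ for $1\le i\le N$. Let $\omega_0>\omega_1$ be a power of $5$ with $\omega_0^2>c^{-2}\sum_{i\ge1}\omega_i^2$. These frequencies are odd and $\omega_N=1$. Since they are distinct powers of $5$,

$$
k\cdot\omega\ne0\qquad\text{for }k\in\mathbb Z^{N+1}\text{ with }0<\textstyle\sum_i|k_i|\le4.\tag{4.2}
$$

For a polynomial $U$ on $E$ and a small $\varepsilon>0$, consider the auxiliary system with $p(t)\in E$:

$$
y_t=-Ay+y-y^3+\varepsilon^{-1}p,\qquad p'=-\frac p\beta-\varepsilon^{-1}\sum_i\omega_i^2q_ie_i-\nabla U(q).\tag{4.3}
$$

Introduce action-angle variables by

$$
q_i=r_i\cos\theta_i,\qquad p_i=-\omega_ir_i\sin\theta_i,\qquad I_i=\tfrac12\omega_ir_i^2.
$$

The terms of order $\varepsilon^{-1}$ generate the periodic rotation $\theta'=\omega/\varepsilon$. Additional terms $f_1$ in $q_i'$ and $f_2$ in $p_i'$ contribute

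$$
\omega_ir_if_1\cos\theta_i-r_if_2\sin\theta_i\quad\text{to }I_i',\qquad-\frac{f_1\sin\theta_i}{r_i}-\frac{f_2\cos\theta_i}{\omega_ir_i}\quad\text{to }\theta_i'.
$$

We average these contributions, and the equation for $z$, over the rotation. Set

$$
\bar U(I,\theta)=\frac1{2\pi}\int_0^{2\pi}U\big(q(I,\theta+\omega\tau)\big)\,d\tau.
$$

All terms not involving $U$ are trigonometric polynomials of degree at most four in $\theta$. By (4.2), their averages equal their means over the whole torus. The *averaged system* is thus

$$
\begin{aligned}
I_i'&=-\Gamma_i(I)-3I_i(e_i^2,z^2)-\partial_{\theta_i}\bar U,\qquad\theta_i'=\partial_{I_i}\bar U,\\
z'&=-(A-1)z-\Pi^\perp\Big(z^3+\tfrac32\sum_kr_k^2e_k^2\,z\Big),
\end{aligned}\tag{4.4}
$$

where, with $b=1-1/\beta>0$,

$$
\Gamma_i(I)=I_i\Big(\mu_i-b+\tfrac34r_i^2(e_i^2,e_i^2)+\tfrac32\sum_{k\ne i}r_k^2(e_i^2,e_k^2)\Big).
$$

The next lemma is the only place where $\beta>1$ is needed.

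**Lemma 4.2.** *There is $I^*\in(0,\infty)^{N+1}$ such that $\omega\cdot\Gamma(I^*)=0$ and all eigenvalues of the Jacobian $\Gamma'(I^*)$ have positive real parts.*

*Proof.* The map $\Gamma$ is a polynomial in $I$. It vanishes at the point where $r_0^2=4b/3$ and $I_1=\dots=I_N=0$. Its Jacobian there is upper triangular with diagonal entries $\mu_i+b>0$, and $\partial_{I_0}(\omega\cdot\Gamma)=\omega_0b\ne0$. Take $I_1,\dots,I_N$ small and positive and solve $\omega\cdot\Gamma=0$ for $I_0$ by the implicit function theorem. $\square$

We fix $I^*$, denote the corresponding amplitudes by $r^*$, and put $R_0=|r^*|+2$. On the torus we use the coordinates $\phi$ and $x=(x_0,\dots,x_{N-1})$ given by

$$
\theta_N=\phi,\qquad\theta_i=\omega_i\phi+\frac\pi2+x_i\quad(i<N).
$$

Then $\bar U$ depends only on $(I,x)$, and

$$
\partial_{\theta_i}\bar U=\partial_{x_i}\bar U\quad(i<N),\qquad\partial_{\theta_N}\bar U=-\sum_{i<N}\omega_i\partial_{x_i}\bar U.\tag{4.5}
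$$

### 4.2. The potential

The function $\bar U$ has $2N+1$ variables, whereas $U$ has only $N+1$. Nevertheless, the data that we need can be prescribed to any order.

**Lemma 4.3.** *For every $k$, the Taylor polynomials of degree $k$ at $x=0$ of the $N+2$ functions*

$$
\bar U(I^*,x),\quad\partial_{I_0}\bar U(I^*,x),\quad\dots,\quad\partial_{I_N}\bar U(I^*,x)
$$

*can be prescribed arbitrarily by the choice of an even polynomial $U$.*

*Proof.* Suppose not. Then there is a nonzero operator with real constant coefficients,

$$
\mathcal P=P(\partial_x)+\sum_{i=0}^NP_i(\partial_x)\partial_{I_i},
$$

such that $\mathcal P\bar U(I^*,0)=0$ for every even polynomial $U$. All frequencies are odd, so the shift $\tau\mapsto\tau+\pi$ changes the sign of $q$, and $\bar U=0$ for odd $U$. The identity therefore holds for all polynomials. By approximation it holds for all smooth $U$.

Let $\ell$ be the order of $\mathcal P$. Let $\hat P$ and $\hat P_i$ be the homogeneous parts of $P$ and $P_i$ of degrees $\ell$ and $\ell-1$, respectively. They do not all vanish.

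At $(I^*,0)$ the average is taken over the curve $q_i^*(\tau)=r_i^*\cos\varphi_i(\tau)$, where $\varphi_i=\omega_i\tau+\pi/2$ for $i<N$ and $\varphi_N=\tau$. Fix $\tau_0\in(0,\pi/(2\omega_0))$, so that all $\varphi_i(\tau_0)$ lie in $(0,\pi)$. The curve passes through $q^*(\tau_0)$ only once per period. Indeed, its last coordinate forces $\tau=\pm\tau_0$, and $q_0^*=-r_0^*\sin\omega_0\tau$ distinguishes the two signs.

Given $\xi=(\xi_0,\dots,\xi_{N-1})$, put $\xi_N=-\sum_{i<N}\omega_i\xi_i$. Near $q^*(\tau_0)$ define

$$
v(q)=\sum_{i=0}^N\xi_i\arccos(q_i/r_i^*)-\frac\pi2\sum_{i<N}\xi_i.
$$

For $\tau$ near $\tau_0$, regard $v$ as a function of $(I,x)$ at $\phi=\tau$. At $(I^*,0)$ we have

$$
v=0,\qquad\partial_{x_i}v=\xi_i,\qquad\partial_{I_i}v=-\frac{\xi_i\cot\varphi_i(\tau)}{2I_i^*}.
$$

Take $U=uv^\ell$, where $u\ge0$ is a smooth cut-off function, positive at $q^*(\tau_0)$ and supported near this point. Only the terms with one derivative on each factor $v$ survive, so

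$$
\int_0^{2\pi}u(q^*(\tau))\Big[\hat P(\xi)-\sum_{i=0}^N\frac{\xi_i\hat P_i(\xi)}{2I_i^*}\cot\varphi_i(\tau)\Big]d\tau=0.
$$

Shrinking the support of $u$ shows that the bracket vanishes at $\tau_0$. Hence it vanishes on $(0,\pi/(2\omega_0))$.

The functions $\cot\varphi_i$ are meromorphic, and their first positive poles $\pi/(2\omega_0),\dots,\pi/(2\omega_{N-1}),\pi$ are distinct. So these functions and the constant $1$ are linearly independent. It follows that $\hat P(\xi)=0$ and $\xi_i\hat P_i(\xi)=0$ for all $\xi$. Each $\xi_i$, including $\xi_N$, is a nonzero linear form in $\xi$. Hence all $\hat P_i$ vanish too, a contradiction. $\square$

We now choose $\bar U$ so that $F$ appears as its derivative with respect to the actions. This is the familiar way of embedding a vector field in a Hamiltonian system, as in [10]. Passing from jets to vector fields by rescaling is likewise standard in realization theory; compare [5, 11]. We must also respect the fact that positive combinations of saturations are concave on the positive half-line.

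**Lemma 4.4.** *There are $\chi_1,\dots,\chi_L\in E_+$, numbers $\nu_0,\dots,\nu_N$, and polynomials $U_\rho$, $0<\rho\le1$, with uniformly bounded degrees and coefficients, such that, with $F_N=0$,*

$$
\begin{aligned}
\bar U_\rho(I^*,x)&=\mathrm{const}-\sum_{i<N}\Gamma_i(I^*)x_i+O(|x|^{m+4}),\\
\partial_{I_i}\bar U_\rho(I^*,x)&=\rho^{m+1}F_i(x/\rho)+O(|x|^{m+4}),\qquad0\le i\le N,
\end{aligned}\tag{4.6}
$$

*and*

$$
\nabla U_\rho(q)=\sum_{l=1}^L\psi_l\big((\chi_l,q)\big)\chi_l-\sum_i\nu_iq_ie_i.\tag{4.7}
$$

*Here the $\psi_l$ are odd polynomials, depending on $\rho$, which are nondecreasing and concave on $[0,s_*]$, where $s_*=1+R_0\max(2,\|\chi_1\|,\dots,\|\chi_L\|)$.*

*Proof.* The polynomials prescribed in (4.6) have bounded coefficients for $\rho\le1$. Apply a linear right inverse of the map in Lemma 4.3, with $k=m+3$. This gives a bounded family $U_\rho^1$ in a finite-dimensional space of even polynomials which satisfies (4.6).

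The powers $(\chi,\cdot)^k$ with $\chi\in E_+$ span the homogeneous polynomials of degree $k$. Indeed, a functional annihilating them defines a polynomial in $\chi$ which vanishes on an open set. Hence

$$
U_\rho^1(q)=\sum_{l=1}^LP_{l,\rho}\big((\chi_l,q)\big),
$$

with fixed $\chi_l\in E_+$ and even polynomials $P_{l,\rho}$ of bounded degrees and coefficients.

Since $P_{l,\rho}'''$ is odd, we have $|P_{l,\rho}'''(s)|\le Cs$ on $[0,s_*]$. Choose first $M$ and then $M'$ large, independently of $\rho$. Then

$$
\psi_l(s)=P_{l,\rho}'(s)-4Ms^3+2M's
$$

is concave and nondecreasing on $[0,s_*]$. This correction adds the potential

$$
U^0(q)=\sum_l\big(M'(\chi_l,q)^2-M(\chi_l,q)^4\big).
$$

By (4.2), $\bar U^0$ depends only on $I$. Set

$$
\nu_i=2\omega_i\partial_{I_i}\bar U^0(I^*),\qquad U_\rho=U_\rho^1+U^0-\tfrac12\sum_i\nu_iq_i^2.
$$

The average of $q_i^2$ is $I_i/\omega_i$. So $\bar U_\rho-\bar U_\rho^1$ is a function of $I$ with a critical point at $I^*$, and (4.6) is preserved. $\square$

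### 4.3. Dynamics of the averaged system

Take $U=U_\rho$ and rescale by

$$
x=\rho X,\qquad I=I^*+\rho^{m+2}Y_1,\qquad z=\rho^{m+2}Y_2.\tag{4.8}
$$

For the moment let $Y=(Y_1,Y_2)$, with norm $|Y|=\max(|Y_1|,\|Y_2\|_V)$.

**Lemma 4.5.** *Let $T=\rho^{-m}$. As $\rho\to0$, the time-$T$ map of (4.4) equals $(\Psi(X),\phi,0)+O(\rho)$ in the $C^1$ norm on $\overline{\mathcal Q}\times\mathbb T\times\{|Y|\le1\}$. For small $\rho$, the solutions starting in this set satisfy $|r|\le R_0-1$ and $\|z\|_V\le1$ on $[0,T]$.*

*Proof.* All remainders below are estimated together with their first derivatives in $(X,Y)$ on bounded sets. They do not depend on $\phi$.

By (4.6) and Taylor's formula,

$$
\partial_{I_i}\bar U=\rho^{m+1}F_i(X)+O(\rho^{m+2}).
$$

By (4.5), (4.6) and $\omega\cdot\Gamma(I^*)=0$, we have $\partial_\theta\bar U(I^*,x)=-\Gamma(I^*)+O(\rho^{m+3})$. Also $\partial_I\partial_\theta\bar U(I^*,x)=O(\rho^m)$. Since $m\ge1$, it follows that

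$$
\partial_\theta\bar U(I,x)=-\Gamma(I^*)+O(\rho^{m+3}).
$$

Thus (4.4) becomes

$$
X'=\rho^m\big(F(X)+O(\rho)\big),\qquad\phi'=O(\rho^{m+2}),\qquad Y'=-\mathcal LY+O(\rho).\tag{4.9}
$$

The last remainder is measured in $\mathbb R^{N+1}\times L^2$, and

$$
\mathcal LY=\Big(\Gamma'(I^*)Y_1,\ (A-1)Y_2+\tfrac32\Pi^\perp\sum_k(r_k^*)^2e_k^2Y_2\Big).
$$

The second component of $\mathcal L$ is self-adjoint on $E^\perp$, has form domain $V\cap E^\perp$, and is bounded below by $\mu_{N+1}-1\ge1$. Together with Lemma 4.2, this gives $|e^{-t\mathcal L}Y|\le Ce^{-\lambda t}|Y|$ for some $\lambda>0$. It also gives the bound $Ct^{-1/2}e^{-\lambda t}$ for $e^{-t\mathcal L}$ as a map from $\mathbb R^{N+1}\times E^\perp$ to the space of $Y$.

By variation of constants and continuation, $|Y(t)|\le Ce^{-\lambda t}+C\rho$ and $X(t)\in\overline{\mathcal Q}$ on $[0,T]$ for small $\rho$. Grönwall's lemma in the time $\rho^mt$ shows that $X$ follows the flow of $F$ with error $O(\rho)$. The change of $\phi$ is $O(\rho^2)$.

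Now let $(\xi,\varphi,\eta)$ solve the linearization of (4.9) with initial norm at most one. The same estimates give

$$
\sup|\xi|\le C+C\rho\sup|\eta|,\qquad|\eta(t)|\le Ce^{-\lambda t}+C\rho\sup(|\xi|+|\eta|),
$$

with suprema over $[0,T]$. So $\xi$ and $\eta$ are uniformly bounded. Inserting this bound into the linearized equations yields $\eta(T)=O(\rho)$, $\xi(T)=\Psi'(X(0))\xi(0)+O(\rho)$ and $\varphi(T)=\varphi(0)+O(\rho^2)$. $\square$

### 4.4. The devices

Fix $\rho$, and with it $U$ and $T$. Let $\mathcal K=\{y\in V:\|q\|\le R_0,\ \|z\|_V\le R_0\}$.

**Lemma 4.6.** *For all sufficiently small $\varepsilon>0$ and every $\sigma>0$, there are $a>0$, functions $\eta_1,\dots,\eta_J\in E_+$ spanning $E$, and a sequence of standard controls*

$$
g_j=a\tilde\eta_j,\qquad h_j=\tilde\eta_j/|\Omega|,
$$

*along which $\tilde\eta_j\rightharpoonup\eta_j$ in $L^2(\Omega)$. For each of these controls zero is the only equilibrium, and on $\mathcal K$*

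$$
\Big\|\frac{\varepsilon a}\beta\sum_j\operatorname{sat}\big((\tilde\eta_j,y)\big)\eta_j-\varepsilon^{-1}\sum_i\omega_i^2q_ie_i-\nabla U(q)\Big\|_{\rm Lip}\le\sigma.\tag{4.10}
$$

*Proof.* **Linear terms.** Put $k_i=\omega_i^2-\varepsilon\nu_i$. Then

$$
\sum_{i=0}^Nk_iq_ie_i=\sum_{i\ge1}\sum_\pm\frac{k_i}{2c^2}(1\pm ce_i,q)(1\pm ce_i)+\Big(k_0-c^{-2}\sum_{i\ge1}k_i\Big)(1,q)\,1.\tag{4.11}
$$

For small $\varepsilon$ all coefficients on the right are positive, by the choice of $\omega_0$. For each function $\chi$ appearing there, $(\chi,q)=s_*\operatorname{sat}((\chi,q)/s_*)$ on $\mathcal K$.

**Nonlinear terms.** Interpolate $\psi_l$ linearly between the nodes $0$ and $\pm s_k$, where $s_k=ks_*/K$ and $1\le k\le K$. The interpolant is

$$
\sum_{k=1}^K\lambda_{lk}s_k\operatorname{sat}(s/s_k),
$$

where $\lambda_{lk}$ is the drop of the slope at $s_k$ and $\lambda_{lK}$ is the last slope. By Lemma 4.4, all $\lambda_{lk}\ge0$. Moreover, $\lambda_{lk}\le C/K$ for $k<K$, and the interpolation error on $[-s_*,s_*]$ is at most $C/K$ in the Lipschitz norm.

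By (4.7) and (4.11), the map $\varepsilon^{-1}\sum\omega_i^2q_ie_i+\nabla U(q)$ is therefore within $C/K$, in the Lipschitz norm on $\mathcal K$, of a finite sum

$$
\sum_ja_j\operatorname{sat}\big((\eta_j,y)\big)\eta_j,\qquad a_j>0,\quad\eta_j\in E_+.
$$

The $\eta_j$ from (4.11) span $E$. Round the $a_j$ upwards to rational numbers, so finely that the preceding $O(1/K)$ bounds persist. After repeating terms, we may assume that all $a_j$ have one value, which we write as $\varepsilon a/\beta$. This fixes $a$, $J$ and the $\eta_j$.

**Disjoint regions.** Let $\vartheta$ be the fraction of a cube occupied by its inscribed ball, and put $C_*=\vartheta^{-1}\|\sum_j\eta_j\|_\infty$. For a large integer $i$, take the grid cubes of side $1/i$ contained in $\Omega$ and divide each into $i^d$ equal subcubes. In each grid cube, assign to $\Omega_j$ the inscribed balls of

$$
\big\lfloor i^d\bar\eta_j/(\vartheta C_*)\big\rfloor
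$$

subcubes, where $\bar\eta_j$ is the mean of $\eta_j$ over the grid cube. There are enough subcubes to do this disjointly. Then $\tilde\eta_j=C_*\mathbf 1_{\Omega_j}$ converges weakly to $\eta_j$ in $L^2$ as $i\to\infty$, and hence strongly in $V_-$ and $V^*$.

Replacing $(\eta_j,y)$ by $(\tilde\eta_j,y)$ changes the sum by $o(1)$, uniformly on $\mathcal K$. To estimate the Lipschitz constant of the change, differentiate along a segment in $\mathcal K$. The $j$-th term contributes $o(1)$ unless the two arguments are separated by $1$ or by $-1$. For large $i$, this never happens for the terms from (4.11) or for those with $k=K$. At a given $y$ it happens, for each $l$, for at most one node $s_k$ with $k<K$. The terms belonging to that node together contribute $O(1/K)$. The total error is thus at most $C/K+o(1)$, and (4.10) follows by taking first $K$ and then $i$ large.

**Equilibria.** Testing the stationary equation with $y$ gives

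$$
\|A^{1/2}y\|^2+\|y^2\|^2+a\sum_j(\tilde\eta_j,y)\operatorname{sat}\big((\tilde\eta_j,y)\big)=\|y\|^2.
$$

All terms are nonnegative. Hence $\|y\|\le1$ and $\|y\|_V^2\le2\|y\|^2$, so $y\in\mathcal K$. The terms from (4.11) are then unsaturated. For small $\varepsilon$ they contribute at least

$$
\beta\varepsilon^{-2}\sum_ik_iq_i^2-o(1)\|y\|^2\ge2\|q\|^2-o(1)\|y\|^2,
$$

where $o(1)$ refers to the refinement of the regions. Also $\|A^{1/2}y\|^2\ge2\|z\|^2$. Therefore $(2-o(1))\|y\|^2\le\|y\|^2$. Once the regions are fine enough, this forces $y=0$ and then $\kappa=0$. $\square$

### 4.5. Proof of Theorem 4.1

Fix $\rho$ so small that the error in Lemma 4.5 and the number $e^{-T/\beta}$ are much smaller than $\delta$. We also require that the time-$T$ map of that lemma send its domain to a set at positive distance from the boundary. Take small $\sigma$ and small $\varepsilon$ with $T/(2\pi\varepsilon)\in\mathbb N$, and apply Lemma 4.6. Part (a) follows from that lemma and Theorem 3.1. It remains to prove (b).

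**Step 1: change of variables.** Put

$$
p=\varepsilon a\sum_j\kappa_j\eta_j,\qquad Y_3=\Lambda^{-1}\Pi_0\kappa,
$$

where $\Pi_0$ is the orthogonal projection of $\mathbb R^J$ onto the kernel of $\kappa\mapsto p$, and $\Lambda>0$. Since the $\eta_j$ span $E$, the map $\kappa\mapsto(p,Y_3)$ is a linear isomorphism. In these variables, (1.1)–(1.2) is the system (4.3), supplemented by $Y_3'=-Y_3/\beta$, with three error terms:

* in the equation for $p$, minus the expression inside the norm in (4.10);
* in the equation for $Y_3$, the term $-(\Lambda\beta)^{-1}\Pi_0\big(\operatorname{sat}((\tilde\eta_j,y))\big)_{j=1}^J$;
* in the equation for $y$, the term $a\sum_j\kappa_j(\tilde\eta_j-\eta_j)$.

Choose $\Lambda$ so large that the second term has Lipschitz norm at most $\sigma$ along the whole sequence of controls. Then choose a control so far along the sequence that the third term, as a linear map from $(p,Y_3)$ to $V_-$, has norm at most $\sigma$.

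Pass to the frame rotating with $\theta'=\omega/\varepsilon$. The rotation preserves the norm $|r|=(\sum q_i^2+p_i^2/\omega_i^2)^{1/2}$ on $E^2$ and is the identity at time $T$. Let $\mathcal Z$ be the space of states $u=(q,p,z,Y_3)$, with norm $\max(|r|,\|z\|_V,|Y_3|)$. Define $\mathcal Z_-$ in the same way, with $V_-$ in place of $V$. In the rotating frame the system has the form

$$
u'=-\mathcal Au+\mathcal N(t/\varepsilon,u)+\mathcal R(t,u),\qquad\mathcal Au=(0,0,Az,Y_3/\beta).\tag{4.12}
$$

Here $\mathcal N(\tau,u)=\sum_\ell e^{\mathrm i\ell\tau}\mathcal N_\ell(u)$ is a finite sum of continuous polynomial maps $\mathcal Z\to\mathcal Z_-$. It is independent of $\varepsilon$ and $\sigma$, and it neither involves nor affects $Y_3$. On the set

$$
\mathcal W=\{|r|\le R_0,\ \|z\|_V\le R_0,\ |Y_3|\le2\}
$$

we have $\|\mathcal R(t,\cdot)\|_{\rm Lip}\le C\sigma$, with values in $\mathcal Z_-$.

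The equation $\bar u'=-\mathcal A\bar u+\mathcal N_0(\bar u)$ is (4.4) together with $Y_3'=-Y_3/\beta$. Define $\mathcal O$ through (4.8) by

$$
X\in\mathcal Q,\qquad\phi\in\mathbb T,\qquad\max(|Y_1|,\|Y_2\|_V,|Y_3|)<1.
$$

By Lemma 4.5, the averaged solutions starting in $\mathcal O$ stay at distance at least $1$ from the complement of $\mathcal W$ on $[0,T]$.

**Step 2: averaging.** We claim that the time-$T$ maps of (4.12) and of the averaged equation differ by $o(1)$ in the Lipschitz norm on $\mathcal O$, as $\varepsilon,\sigma\to0$. No constant in the argument depends on the dimension of $Y_3$.

Let $f$ range over a bounded family of functions $[0,T]\to\mathcal Z_-$ which is equicontinuous on each $[t_0,T]$ with $t_0>0$. Then for $\ell\ne0$,

$$
\int_0^te^{\mathrm i\ell s/\varepsilon}e^{-(t-s)\mathcal A}f(s)\,ds\to0\quad\text{in }\mathcal Z,\text{ uniformly in }t\text{ and }f.\tag{4.13}
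$$

Indeed, the parts with $s<t_0$ or $s>t-t_0$ are $O(t_0^{1/4})$. On the remaining interval the functions $e^{-(t-s)\mathcal A}f(s)$ are bounded and equicontinuous in $\mathcal Z$. A shift of $s$ by $\pi\varepsilon/|\ell|$ shows that this part tends to zero.

The averaged solutions $\bar u$ are bounded in $\mathcal Z$, and $\bar u'+\mathcal A\bar u$ is bounded in $\mathcal Z_-$. By parabolic smoothing they are equicontinuous in $\mathcal Z$ on each $[t_0,T]$. Hence (4.13) applies to $f=\mathcal N_\ell(\bar u)$. Let $u$ solve (4.12) with the same initial value as $\bar u$. As long as $u\in\mathcal W$,

$$
|u-\bar u|(t)\le o(1)+C\int_0^t(t-s)^{-3/4}|u-\bar u|(s)\,ds.
$$

So $u$ stays in $\mathcal W$, and $u-\bar u=o(1)$ uniformly on $[0,T]$.

Next take two initial values $\zeta_1\ne\zeta_2$ in $\mathcal O$ and form the difference quotients

$$
v=\frac{u_1-u_2}{|\zeta_1-\zeta_2|},\qquad\bar v=\frac{\bar u_1-\bar u_2}{|\zeta_1-\zeta_2|}.
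$$

Both are uniformly bounded by the singular Grönwall lemma. Let $L_\ell(t)$ be the mean of the derivative $\mathcal N_\ell'$ over the segment from $\bar u_2(t)$ to $\bar u_1(t)$. The preceding estimate and the Lipschitz bound on $\mathcal R$ give

$$
v'=-\mathcal Av+\sum_\ell e^{\mathrm i\ell t/\varepsilon}L_\ell v+o(1),\qquad\bar v'=-\mathcal A\bar v+L_0\bar v,
$$

where $o(1)$ is measured in $\mathcal Z_-$. By smoothing, (4.13) applies also to $f=L_\ell\bar v$. The same integral inequality now gives $v-\bar v=o(1)$, which proves the claim.

**Step 3: conclusion.** The number $\rho$ is fixed and all $I_i^*$ are positive. Hence the coordinates $(X,\phi,Y_1,Y_2,Y_3)$ are bi-Lipschitz on $\mathcal O$, and $0\notin\overline{\mathcal O}$. As functions of $u$, they have bounded first and second derivatives on a fixed neighbourhood of $\mathcal O$. The convergence in Step 2 therefore holds in these coordinates too. Together with Lemma 4.5, it gives $S(T)\mathcal O\subset\mathcal O$ and (4.1) for small $\varepsilon$ and $\sigma$, once $Y_3$ and the $N-n$ appended coordinates are included in $Y$.

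Finally, $X$ is a Lipschitz function of $(q,p)$, which depends linearly and continuously on $(y,\kappa)\in L^2(\Omega)\times\mathbb R^J$. $\square$

### 4.6. Perturbations of the initial condition

**Corollary 4.7.** *Assume (I) and let $\beta>1$. There is a standard control such that every solution tends to zero when all lags are at most $1$, while the following holds when all lags equal $\beta$. There are a nonempty open set $\mathcal O'\subset\mathcal X$ and constants $c_1,\lambda>0$ such that no solution starting in $\mathcal O'$ converges, and every $\zeta\in\mathcal O'$ is a limit of points $\tilde\zeta\ne\zeta$ satisfying*

$$
\sup_{0\le s\le t}\|S(s)\zeta-S(s)\tilde\zeta\|_{L^2\times\mathbb R^J}\ge c_1\min\big\{1,\ e^{\lambda t}\|\zeta-\tilde\zeta\|_{\mathcal X}\big\}\qquad\text{for all }t\ge0.\tag{4.14}
$$

*Proof.* Embed the suspension flow of a hyperbolic automorphism of the two-torus in some $B^n$. Extend it to a smooth inward pointing field $F$ for which the embedded manifold is exponentially attracting. This manifold is a hyperbolic attractor; see [9, Chapter 17].

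After multiplying $F$ by a large constant, we obtain a neighbourhood $\mathcal U$ with $\Psi(\overline{\mathcal U})\subset\mathcal U$ and a continuous field of closed unstable cones $\mathcal C(X)$ on $\overline{\mathcal U}$. The derivative $\Psi'(X)$ maps $\mathcal C(X)\setminus\{0\}$ into the interior of $\mathcal C(\Psi(X))$ and expands its vectors by a factor of at least $3$.

Apply Theorem 4.1 with small $\delta$ and put $\mathcal O'=\{X\in\mathcal U\}$. Then $S(T)\mathcal O'\subset\mathcal O'$. Solutions starting in $\mathcal O'$ do not converge, because the only equilibrium lies outside $\overline{\mathcal O}$.

Consider two points of $\mathcal O'$ such that

$$
\tilde X-X\in\mathcal C(X),\qquad|\tilde\phi-\phi|+|\tilde Y-Y|\le|\tilde X-X|,\tag{4.15}
$$

and $|\tilde X-X|\le c_0$. By (4.1), the $X$-coordinates of their images differ by

$$
\Psi'(X)(\tilde X-X)+O(\delta+c_0)|\tilde X-X|.
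$$

The other coordinates differ by at most $(1+O(\delta))|\tilde X-X|$. If $\delta$ and $c_0$ are small, the images again satisfy (4.15), and $|\tilde X-X|$ has at least doubled.

Let $\tilde\zeta$ differ from $\zeta$ only in $X$, by a small vector in $\mathcal C(X)$. Under iteration of $S(T)$, the difference in $X$ at least doubles at each step until it exceeds $c_0$. The Lipschitz properties of the coordinates give (4.14) with $\lambda=T^{-1}\log2$. $\square$

*Remark.* The separation in (4.14) is visible in $y$ itself, since (1.2) gives

$$
|\kappa-\tilde\kappa|(t)\le|\kappa-\tilde\kappa|(0)+C\sup_{s\le t}\|y-\tilde y\|.
$$

*Remark.* The theorems of [4] assume a globally Lipschitz reactive term. In the above proof, choose $\zeta$ with $Y=0$. Then the initial states $y(0)$ and $\tilde y(0)$ lie in a bounded subset of $E\subset L^\infty$. The source in (1.1) is bounded, so the maximum principle bounds these solutions for all time. We may therefore make $s-s^3$ globally Lipschitz, by changing it outside a bounded interval, without affecting them. Letting $\tilde\zeta\to\zeta$ shows that the constant of [4, Theorem 3.3] on $[0,t]$ is at least a fixed multiple of $e^{\lambda t}$. Thus the exponential growth produced by Grönwall's lemma cannot be improved for standard controls with any common lag $\beta>1$.

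## 5. Concluding remarks

Under (I)–(IV) and with a common lag $\beta$, all solutions approach equilibria for every control if and only if $\beta\le1$. In the same range, and only there, uniqueness of the equilibrium guarantees that the initial condition is forgotten. This matters for the problem of optimal location proposed in [4], where a configuration of devices is judged by the error at a late time.

The regions $\Omega_j$ in our examples are finely interlaced, and we have no useful bound on their number or on the gains. We have not proved Theorem 4.1 for devices consisting of a single disc each.

The threshold does, however, affect the disc lattice of Experiment 1 in [4]. Take $k^2$ tightly packed discs with the constants of that experiment. Then $w_j'(0)=-100$, $\int h_j=1/2$, and the mean of $g_j$ over its square cell is $4$. By reflection, each eigenvalue $s$ of the linearization in one cell, with Neumann conditions, is an eigenvalue of the full linearization at zero. The nonconstant modes of the cell have eigenvalues at least of order $k^2$. Separating the constant mode therefore gives the characteristic equation

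$$
(s-1)(1+\beta s)+200+O(k^{-2})=0,
$$

locally uniformly in $s$. For $\beta>1$, both roots of the limiting polynomial $\beta s^2+(1-\beta)s+199$ have positive real parts. By Hurwitz's theorem, the reference state is linearly unstable for all large $k$. So refining this lattice cannot compensate for a lag greater than one.
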